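\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\hth}{\widehat{\theta}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\large\bf A short proof of the Berry--Esseen bound for the least squares
estimator\\ of a discretely observed fractional Ornstein--Uhlenbeck process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} Es-Sebaiy obtained a Berry--Esseen bound for the least
squares estimator of the drift $\theta>0$ of a fractional Ornstein--Uhlenbeck
process with Hurst index $H\in(\frac12,\frac34)$, sampled at high frequency. We
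give a short, self-contained proof of a slightly stronger bound. A summation by
parts shows that the estimator is close to $\theta\,EQ/Q$, where $Q$ is the
squared norm of a Gaussian process. Since $Q$ is a sum of independent random
variables, the classical Berry--Esseen theorem applies. Stein's method,
contraction estimates and moment inequalities for Skorohod integrals are not
needed. We also recover consistency for all $H\in(\frac12,1)$ and the value of
the limiting variance.

\medskip
\noindent{\bf Key words:} fractional Ornstein--Uhlenbeck process, least squares
estimator, high-frequency sampling, Kolmogorov distance, Gaussian quadratic form.
\par}

\section{Introduction}

Let $B$ be a fractional Brownian motion with Hurst index $H\in(\frac12,1)$, let
$\theta>0$ and $x_0\in\R$, and let $X$ be the solution of
\begin{equation}\label{sde}
X_t=x_0-\theta\int_0^tX_s\,ds+B_t,\qquad t\ge0.
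\end{equation}
The sampling times are $t_i=i\Delta_n$, $0\le i\le n$, and the horizon is
$T_n=n\Delta_n$. The least squares estimator (LSE) of $\theta$ studied by
Es-Sebaiy \cite{ES} is
\begin{equation}\label{lse}
\hth=-\frac1{S_n}\sum_{i=1}^n\int_{t_{i-1}}^{t_i}X_{t_{i-1}}\,\delta X_t,
\qquad S_n=\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2.
\end{equation}
As in \cite{ES}, $\delta X_t$ stands for $-\theta X_t\,dt+\delta B_t$, and
$\delta B$ denotes Skorohod integration. We measure the error of normal
approximation by
\[
\dK(Z,N)=\sup_{z\in\R}|P(Z\le z)-P(N\le z)|,\qquad N\sim\mathcal N(0,1).
\]

For continuous observations, Hu and Nualart \cite{HN} proved that the LSE is
consistent and, when $H<\frac34$, asymptotically normal. The main result of
\cite{ES}, Theorem 3.6 there, bounds $\dK$ for the discrete estimator
\eqref{lse}. Its proof splits the numerator of $\hth-\theta$ into four terms and
the denominator into two. These are handled with a moment inequality for
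Skorohod integrals, Young calculus, and the Malliavin--Stein bound of Nourdin
and Peccati \cite{NP}. Two substantial computations are imported from \cite{HN}:
the limiting variance of a double integral, and an estimate for the fluctuations
of its Malliavin derivative.

Later work on related estimators also follows the Malliavin--Stein approach.
Chen, Kuang and Li \cite{CKL} treat the continuous-time LSE by combining a ratio
theorem of Kim and Park \cite{KP} with contraction estimates. For moment
estimators at high frequency, see Douissi, Es-Sebaiy, Kerchev and Nourdin
\cite{DEKN}, Es-Sebaiy and Chen \cite{EC}, and Douissi \cite{D}, where the tools
are the optimal fourth moment theorem and bounds on third and fourth cumulants.
For the estimator \eqref{lse} itself, we know of no proof other than that of
\cite{ES}.

Our proof reduces everything to one positive quadratic form $Q$. The
normalization of \cite{ES} is expressed exactly through the mean and variance of
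$Q$ (Lemma \ref{identity}). A summation by parts gives $\hth S_n\approx EQ$,
while $\theta S_n\approx Q$ (Lemma \ref{reduction}), so no discretized Skorohod
integral has to be compared with a continuous one. Since $Q$ is positive, its
Lyapunov ratio is given by a trace, which the arithmetic--geometric mean
inequality controls (Lemma \ref{clt}). The only singular integral to be
estimated is one-dimensional. The outcome is Theorem \ref{main}, which contains
the main theorem of \cite{ES}. Theorems \ref{consistency} and \ref{limit}
recover the other two theorems of that paper and are not used in its proof.

Several ingredients are known. Lemma \ref{identity} is a form of the It\^o
formula for the square of the process, used in \cite{HN}, in \cite{ES} for the
denominator, and at the level of kernels in \cite{CKL}. Diagonalizing a Gaussian
quadratic form to obtain independent summands is classical. The bound on a third
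cumulant by the $L^{3/2}$ norm of the covariance, with the resulting exponent
$6H-\frac92$, appears in Bierm\'e, Bonami, Nourdin and Peccati \cite{BBNP} and
is used in \cite{EC,D}. What we add is the reduction of \eqref{lse} to $Q$, and
the observation that these elementary tools then suffice.

Section 2 lists the textbook facts we use. Section 3 contains the results and
their proofs.

\section{Preliminaries}

Put $\phi(u)=H(2H-1)|u|^{2H-2}$ and fix $T>0$. The Wiener integrals
$B(g)=\int_0^Tg\,dB$, $g\in L^2([0,T])$, form a centered Gaussian family with
\begin{equation}\label{iso}
E[B(g)B(h)]=\int_0^T\!\!\int_0^Tg(u)h(v)\phi(u-v)\,du\,dv.
\end{equation}

Skorohod integrals occur in the definitions of the estimator and of its
normalization. We remove them by two standard rules; see
\cite[Sections 2.5 and 2.7]{NPbook}. First, if $F=a+B(g)$ with $a\in\R$, then
\begin{equation}\label{wick}
\int_s^tF\,\delta B_u=F(B_t-B_s)-E[F(B_t-B_s)].
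\end{equation}
Second, the double integral $I_2(f)=\int_0^TB(f(\cdot,v))\,\delta B_v$ is a
bounded linear map from $L^2([0,T]^2)$ to $L^2(\Omega)$. It depends only on the
symmetrization of $f$, and
\begin{equation}\label{square}
I_2(g\otimes g)=B(g)^2-E[B(g)^2].
\end{equation}

The only normal approximation result we use is the classical one.

\begin{theorem}[Berry--Esseen; see {\cite[Section XVI.5]{F}}]\label{BE}
If $Y_1,Y_2,\dots$ are independent and centered, and $\sum_kEY_k^2=1$, then
\[
\dK\Big(\sum_kY_k,N\Big)\le6\sum_kE|Y_k|^3.
\]
\end{theorem}

This is usually stated for finite sums. For a series, apply it to the normalized
partial sums, which converge in $L^2$ and hence in law.

\section{Asymptotics of the least squares estimator}

We write $T,\Delta,S$ for $T_n,\Delta_n,S_n$, and $\|\cdot\|_p$ for the norm of
$L^p(\Omega)$. The positive constants $c,C$ depend only on $x_0,\theta,H$. Note
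that $S>0$ almost surely when $n\ge2$. The solution of \eqref{sde} is
\[
X_t=x_0e^{-\theta t}+A_t,\qquad A_t=B(g_t),\qquad
g_t(u)=e^{-\theta(t-u)}1_{[0,t]}(u).
\]
The normalization $\lambda_n$ of \cite{ES} is defined by
\[
\alpha_n=\int_0^T\!\!\int_0^te^{-\theta u}\phi(u)\,du\,dt,\qquad
F_T=\frac1{\sqrt T}\int_0^TA_t\,\delta B_t,\qquad
\lambda_n=\frac{\alpha_n}{\theta T\sqrt{E(F_T^2)}}.
\]
Let $\mu$ be $\theta$ times Lebesgue measure on $[0,T]$, plus an atom of mass
$\frac12$ at $T$. Set
\[
Q=\int A_t^2\,\mu(dt)=\theta\int_0^TA_t^2\,dt+\frac12A_T^2,
\qquad \sigma_n^2=\Var Q.
\]

\begin{lemma}\label{identity}
We have $\sqrt T\,F_T=Q-EQ$ and $EQ=\alpha_n$. In particular,
$\lambda_n\sqrt T=\alpha_n/(\theta\sigma_n)$.
\end{lemma}

\begin{proof}
For $u,v\in[0,T]$,
\[
\int g_t(u)g_t(v)\,\mu(dt)
=\theta\int_{u\vee v}^Te^{-\theta(2t-u-v)}dt+\frac12e^{-\theta(2T-u-v)}
=\frac12e^{-\theta|u-v|}.
\]
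Off the diagonal, the right side is the symmetrization of $(u,v)\mapsto g_v(u)$.
Applying $I_2$ and using \eqref{square} gives the first claim. Integrating
against $\phi(u-v)\,du\,dv$ and using \eqref{iso} gives the second.
\end{proof}

\begin{lemma}\label{covariance}
The covariance $r(s,t)=E[A_sA_t]$ is nonnegative and bounded on $[0,\infty)^2$.
For $T\ge2$ and $p\in\{\frac32,2\}$,
\begin{gather}
\sup_{s\le T}\int r(s,t)^p\,\mu(dt)\le C\int_0^T(1+u)^{p(2H-2)}du,\label{row}\\
\alpha_n\ge cT,\qquad
cT\le\sigma_n^2\le CT\int_0^T(1+u)^{4H-4}du.\label{size}
\end{gather}
\end{lemma}

\begin{proof}
We use \eqref{iso}, then extend both integrals to $[0,\infty)$ and put $w=y-x$:
\begin{equation}\label{r}
\begin{gathered}
0\le r(s,t)=\int_0^s\!\!\int_0^te^{-\theta(x+y)}\phi(t-s+x-y)\,dy\,dx
\le\rho(t-s),\\
\text{where}\quad
\rho(h)=\frac1{2\theta}\int_\R e^{-\theta|w|}\phi(h-w)\,dw.
\end{gathered}
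\end{equation}
Since $1+|h|\le(1+|w|)(1+|h-w|)$ and $0<2-2H<1$,
\[
(1+|h|)^{2-2H}\rho(h)
\le C\int_\R e^{-\theta|w|}(1+|w|)\big(1+|h-w|^{2H-2}\big)\,dw\le C.
\]
The last bound holds because $e^{-\theta|w|}(1+|w|)$ is bounded and integrable,
while $|x|^{2H-2}$ is integrable on $[-1,1]$ and at most $1$ elsewhere. Thus
$r(s,t)\le C(1+|t-s|)^{2H-2}$. This gives \eqref{row}, the atom of $\mu$
contributing only a constant.

If $s,t\ge1$ and $|t-s|\le1$, restricting \eqref{r} to $x,y\in[0,1]$ gives
$r(s,t)\ge e^{-2\theta}\phi(2)$. Also $\Cov(A_s^2,A_t^2)=2r(s,t)^2$, since $A$
is centered Gaussian. Hence \eqref{size} follows from
\[
\alpha_n=\int r(t,t)\,\mu(dt),\qquad
\sigma_n^2=2\iint r(s,t)^2\,\mu(ds)\mu(dt).\qedhere
\]
\end{proof}

The next lemma accounts for the whole effect of the sampling and of the initial
value.

\begin{lemma}\label{reduction}
If $\Delta\le1$ and $T\ge2$, then
\[
\|\theta S-Q\|_2+\|\hth S-\alpha_n\|_2\le C(1+n\Delta^{2H}).
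\]
\end{lemma}

\begin{proof}
Since $r$ is bounded and $A$ is Gaussian, $\|A_t\|_4$ and $\|X_t\|_4$ are
bounded. By \eqref{sde}, $\|X_t-X_s\|_4\le C|t-s|^H$ for $|t-s|\le1$. Put
$\bar X_t=X_{t_{i-1}}$ for $t\in[t_{i-1},t_i)$, and let $Y$ be either $X$ or
$\bar X$. Then $\|Y_t-A_t\|_4\le C(\Delta^H+e^{-\theta t})$. Writing
$\bar XY-A^2=(\bar X-A)Y+A(Y-A)$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{riemann}
\Big\|\theta\int_0^T\bar X_tY_t\,dt-Q\Big\|_2
\le C(1+T\Delta^H)\le C(1+n\Delta^{2H}).
\end{equation}
For $Y=\bar X$ this is the bound on $\theta S-Q$.

Summation by parts gives
\[
V:=\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})
=\frac12(X_T^2-x_0^2)-\frac12\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})^2,
\]
so $\|V\|_2\le C(1+n\Delta^{2H})$. Put $J=\theta\int_0^T\bar X_tX_t\,dt$. By
\eqref{sde}, $\sum_iX_{t_{i-1}}(B_{t_i}-B_{t_{i-1}})=V+J$. Therefore \eqref{lse}
and \eqref{wick} yield
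\[
\hth S=J-\big(V+J-E[V+J]\big)=EJ-(V-EV).
\]
Finally, $|EJ-\alpha_n|=|E[J-Q]|$ is bounded by \eqref{riemann} with $Y=X$.
\end{proof}

\subsection{Consistency}

\begin{theorem}\label{consistency}
Let $H\in(\frac12,1)$. If $\Delta_n\to0$ and $T_n\to\infty$, then
$\hth\to\theta$ in probability.
\end{theorem}

\begin{proof}
By \eqref{size}, $\sigma_n/\alpha_n\to0$ and
$(1+n\Delta^{2H})/\alpha_n\le C(T^{-1}+\Delta^{2H-1})\to0$. By Lemma
\ref{reduction}, both $\hth S/\alpha_n$ and $\theta S/\alpha_n$ tend to $1$ in
$L^2$. Their quotient is $\hth/\theta$.
\end{proof}

\subsection{Rate of convergence}

From now on $H\in(\frac12,\frac34)$, so \eqref{size} gives
$cT\le\sigma_n^2\le CT$ for $T\ge2$. Let
\[
W=(\alpha_n-Q)/\sigma_n,
\]
a centered random variable of variance one.

\begin{lemma}\label{clt}
For $T\ge2$, we have $\dK(W,N)\le C\big(T^{-1/4}+T^{6H-9/2}\big)$.
\end{lemma}

\begin{proof}
The operator on $L^2(\mu)$ with kernel $r$ is Hilbert--Schmidt and positive
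semidefinite. Take an orthonormal basis $(e_k)$ of eigenfunctions, with
eigenvalues $\kappa_k\ge0$. The variables $\xi_k=\int A_te_k(t)\,\mu(dt)$ are
centered, jointly Gaussian and uncorrelated, hence independent, and
$E\xi_k^2=\kappa_k$. By Parseval's identity, $Q=\sum_k\xi_k^2$. Theorem \ref{BE}
with $Y_k=(\kappa_k-\xi_k^2)/\sigma_n$ gives
\[
\dK(W,N)\le\frac C{\sigma_n^3}\sum_k\kappa_k^3
=\frac C{\sigma_n^3}\iiint r(s,t)r(t,u)r(u,s)\,\mu(ds)\mu(dt)\mu(du).
\]
Apply to the integrand the arithmetic--geometric mean inequality
\[
xyz\le\tfrac13\big((xy)^{3/2}+(yz)^{3/2}+(zx)^{3/2}\big).
\]
The three resulting integrals are equal, so by \eqref{row},
\[
\dK(W,N)\le\frac C{T^{3/2}}\int\Big(\int r(s,t)^{3/2}\mu(dt)\Big)^2\mu(ds)
\le\frac C{\sqrt T}\Big(\int_0^T(1+u)^{3H-3}du\Big)^2.
\]
With $b=\max(\frac18,3H-2)$, the last integral is at most
$\int_0^Tu^{b-1}du\le8T^b$. This proves the lemma.
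\end{proof}

We come to the main theorem. Inequality \eqref{original}, for
$\delta,\eta\in(0,1)$, is Theorem 3.6 of \cite{ES}.

\begin{theorem}\label{main}
Let $H\in(\frac12,\frac34)$, and put
\[
Z_n=\lambda_n\sqrt{T_n}\,(\hth-\theta),\qquad
\varepsilon_n=\frac{1+n\Delta_n^{2H}}{\sqrt{T_n}}
=\frac1{\sqrt{n\Delta_n}}+\sqrt n\,\Delta_n^{2H-\frac12}.
\]
There is a constant $C$, depending only on $x_0,\theta,H$, such that for every
$n\ge1$ and $\Delta_n>0$,
\begin{equation}\label{new}
\dK(Z_n,N)\le C\big(\sqrt{\varepsilon_n}+T_n^{6H-\frac92}\big).
\end{equation}
Consequently, for all $\delta,\eta>0$,
\begin{equation}\label{original}
\dK(Z_n,N)\le C\bigg(\frac1{\eta\sqrt{n\Delta_n}}
+\frac{\sqrt n\,\Delta_n^{2H-\frac12}}\eta+(n\Delta_n)^{4H-3}+\eta
+\frac{\Delta_n^H}\delta+\frac1{n\Delta_n\delta^2}+\delta\bigg).
\end{equation}
\end{theorem}

\begin{proof}
Since $\dK\le1$, in proving \eqref{new} we may assume $\varepsilon_n\le\frac12$.
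This forces $T\ge4$ and $\Delta\le1$. Put $G=\theta S/\alpha_n>0$. By Lemma
\ref{identity}, $GZ_n=(\hth S-\theta S)/\sigma_n$. Hence
\[
GZ_n-W=\frac{(\hth S-\alpha_n)-(\theta S-Q)}{\sigma_n},\qquad
G-1=\frac{(\theta S-Q)-\sigma_nW}{\alpha_n}.
\]
By Lemma \ref{reduction} and \eqref{size}, both have $L^2$ norm at most
$C\varepsilon_n$. Since $\|W\|_2=1$, the variable
\[
G(Z_n-W)=(GZ_n-W)-(G-1)W
\]
has $L^1$ norm at most $C\varepsilon_n$. With $\tau=\sqrt{\varepsilon_n}$,
Markov's inequality gives
\[
P(|Z_n-W|>\tau)\le P\big(G<\tfrac12\big)+P\big(G|Z_n-W|>\tfrac\tau2\big)
\le C\varepsilon_n+C\varepsilon_n/\tau\le C\tau.
\]
Thus, for every $z\in\R$,
\[
P(W\le z-\tau)-C\tau\le P(Z_n\le z)\le P(W\le z+\tau)+C\tau.
\]
The normal density is bounded, so $\dK(Z_n,N)\le\dK(W,N)+C\tau$. Now \eqref{new}
follows from Lemma \ref{clt} and $T^{-1/4}\le\tau$.

Inequality \eqref{original} is trivial if $T<1$, since then $T^{4H-3}>1$. If
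$T\ge1$ it follows from \eqref{new}, because
$2\sqrt{\varepsilon_n}\le\varepsilon_n/\eta+\eta$ and $T^{6H-9/2}\le T^{4H-3}$.
\end{proof}

Taking $\eta=\sqrt{n\Delta_n^\beta}$ and $\delta=\Delta_n^\alpha$ in
\eqref{original} gives the bound in Theorem 3.7 of \cite{ES}. The hypotheses of
that theorem imply $T_n\to\infty$ and $n\Delta_n^{4H-1}\to0$, so its central
limit statement is contained in the next result.

\begin{theorem}\label{limit}
Let $H\in(\frac12,\frac34)$. If $T_n\to\infty$ and $n\Delta_n^{4H-1}\to0$, then
$\sqrt{T_n}(\hth-\theta)$ converges in law to $\mathcal N(0,\sigma_H^2)$, where
\[
\sigma_H^2=(4H-1)\theta\Big(1-\frac1{\cos2\pi H}\Big)
=(4H-1)\theta\Big(1+\frac{\Gamma(3-4H)\Gamma(4H-1)}{\Gamma(2-2H)\Gamma(2H)}\Big).
\]
\end{theorem}

\begin{proof}
The two expressions agree by the reflection formula. As $\varepsilon_n\to0$, it
suffices by \eqref{new} to show that
$\lambda_n^{-2}=\theta^2T\sigma_n^2/\alpha_n^2$ tends to $\sigma_H^2$. By
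\eqref{r}, $r(s,s+h)$ increases to $\rho(h)$ as $s\to\infty$, so
$\alpha_n/T\to\theta\rho(0)$. Since $\rho\in L^2(\R)$, dominated convergence
gives
\[
\frac{\sigma_n^2}T
=2\theta^2\int_0^1\!\!\int_{-xT}^{(1-x)T}r(xT,xT+h)^2\,dh\,dx+O(T^{-1})
\longrightarrow2\theta^2\int_\R\rho^2.
\]
The Fourier transform of $\phi$ is a constant multiple of $|x|^{1-2H}$, so that
of $\rho$ is a constant multiple of $f(x)=|x|^{1-2H}/(\theta^2+x^2)$; see also
\cite{CKM}. Euler's beta integral gives
\begin{align*}
\int_\R f&=\frac{\Gamma(1-H)\Gamma(H)}{\theta^{2H}}
=\frac{\pi}{\theta^{2H}\sin\pi H},\\
\int_\R f^2&=\frac{\Gamma(\frac32-2H)\Gamma(\frac12+2H)}{\theta^{4H+1}}
=-\frac{\pi(4H-1)}{2\theta^{4H+1}\cos2\pi H}.
\end{align*}
By Plancherel's theorem and Fourier inversion,
\[
\lim_{n\to\infty}\lambda_n^{-2}=\frac{2\theta^2\int\rho^2}{\rho(0)^2}
=\frac{4\pi\theta^2\int f^2}{(\int f)^2}
=-(4H-1)\theta\,\frac{2\sin^2\pi H}{\cos2\pi H}=\sigma_H^2.\qedhere
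\]
\end{proof}

\begin{remark}
For $\Delta_n=n^{-\gamma}$, Theorem \ref{limit} applies whenever
$\frac1{4H-1}<\gamma<1$. If $\frac1{2H}\le\gamma<1$, the bound \eqref{new} is of
order $T_n^{-1/4}+T_n^{6H-9/2}$. For $H>\frac{11}{16}$ this is of smaller order
than the term $T_n^{4H-3}$ in \eqref{original}. We do not claim that \eqref{new}
is optimal.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BBNP} H. Bierm\'e, A. Bonami, I. Nourdin and G. Peccati,
Optimal Berry--Esseen rates on the Wiener space: the barrier of third and fourth
cumulants. \emph{ALEA} {\bf 9} (2012), 473--500.

\bibitem{CKL} Y. Chen, N. Kuang and Y. Li,
Berry--Ess\'een bound for the parameter estimation of fractional
Ornstein--Uhlenbeck processes. arXiv:1806.01487.

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima,
Fractional Ornstein--Uhlenbeck processes.
\emph{Electron. J. Probab.} {\bf 8} (2003), no.~3.

\bibitem{D} S. Douissi,
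Berry--Ess\'een bounds for fractional Vasicek-type processes: continuous and
high-frequency regimes. arXiv:2611.23985.

\bibitem{DEKN} S. Douissi, K. Es-Sebaiy, G. Kerchev and I. Nourdin,
Berry--Esseen bounds of second moment estimators for Gaussian processes observed
at high frequency. arXiv:2102.04810.

\bibitem{ES} K. Es-Sebaiy,
Berry--Ess\'een bounds for the least squares estimator for discretely observed
fractional Ornstein--Uhlenbeck processes.
\emph{Statist. Probab. Lett.} {\bf 83} (2013), 2372--2385.
Theorem numbers refer to arXiv:1202.5061.

\bibitem{EC} K. Es-Sebaiy and Y. Chen,
New Berry--Esseen bounds for parameter estimation of Gaussian processes observed
at high frequency. arXiv:2603.05163.

\bibitem{F} W. Feller,
\emph{An Introduction to Probability Theory and Its Applications}, Vol.~II,
2nd ed. Wiley, 1971.

\bibitem{HN} Y. Hu and D. Nualart,
Parameter estimation for fractional Ornstein--Uhlenbeck processes.
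\emph{Statist. Probab. Lett.} {\bf 80} (2010), 1030--1038.

\bibitem{KP} Y. T. Kim and H. S. Park,
Optimal Berry--Esseen bound for statistical estimations and its application to
SPDE. \emph{J. Multivariate Anal.} {\bf 155} (2017), 284--304.

\bibitem{NP} I. Nourdin and G. Peccati,
Stein's method on Wiener chaos.
\emph{Probab. Theory Related Fields} {\bf 145} (2009), 75--118.

\bibitem{NPbook} I. Nourdin and G. Peccati,
\emph{Normal Approximations with Malliavin Calculus: From Stein's Method to
Universality}. Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
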